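\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmin}{d_{\min}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE\bf Tight Finite-Sample Analysis of Off-Policy Control\\ with Eligibility Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watkins's $Q(\lambda)$ and Tree Backup are the classical multi-step versions of $Q$-learning. Their mean update is not a sup-norm contraction and can be discontinuous, which places them outside the finite-sample theory of contractive Stochastic Approximation (SA). We determine the sample complexity of this family. Let $H$ be the effective horizon and $\dmin$ the smallest probability of updating a state-action pair. For every $\lambda\in[0,1]$ and every fixed behavior policy with full support, Tree Backup with a Boltzmann target policy and iterate averaging learns $Q^*$ to accuracy $\eps$ in $\tilde O(H^5/(\dmin\eps^2))$ iterations. For every fixed $\lambda>0$, we prove a matching lower bound that covers all temperatures, including the greedy target of Watkins, and the standard stepsize schedules. One-step $Q$-learning needs only the fourth power of $H$, so eligibility traces cost a full factor of the horizon in the worst case. The upper bound comes from identifying the trace correction with the time derivative of a smooth convex envelope of the maximum. We also obtain gap-free bounds for the exactly greedy algorithm and for online learning from one trajectory.
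\end{abstract}

\section{Introduction}\label{sec:intro}

Value-based Reinforcement Learning (RL) solves a Bellman equation from samples. In \emph{prediction}, the equation describes a given policy. In \emph{control}, it describes an optimal one. Either problem can be approached with one-step returns or with multi-step returns, and the relative efficiency of the two is an old question \cite{sutton99}.

Three of these four combinations are SA algorithms of the form $x_{k+1}=x_k+\alpha_k(\mathcal H(x_k)-x_k+w_k)$ with a contractive operator $\mathcal H$. Chen, Maguluri, Shakkottai and Shanmugam \cite{cmss20} analyzed this recursion in an arbitrary norm by means of a smooth convex envelope. They deduced finite-sample bounds for TD$(n)$, V-trace and $Q$-learning.

The fourth combination is multi-step control, represented by Watkins's $Q(\lambda)$ \cite{watkins}, Tree Backup \cite{precup} and Retrace \cite{munos}. These three algorithms coincide when the target policy is greedy. The current estimate now decides which actions the return follows, so a small change in the estimate can cause a large change in the expected return. With a greedy target, the mean operator is in general discontinuous and hence contracts in no norm. This leads to the following question.

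\emph{How many samples does multi-step off-policy control need, and how does this number compare with that of one-step $Q$-learning?}

We answer it, up to logarithmic factors, for Tree Backup with a greedy or Boltzmann target and an optimized temperature. To our knowledge, no finite-sample control bound valid for all $\lambda$ was available for these algorithms. Table \ref{tab} summarizes the situation.

\begin{table}[h]
\centering
\caption{Iterations needed to estimate $Q^*$ within $\eps$, omitting logarithms.}\label{tab}
\medskip
\begin{tabular}{|l|l|c|c|}
\hline
Algorithm & Sampling & Upper bound & Lower bound\\ \hline
$Q$-learning \cite{cmss20,wainwright} & synchronous & $H^5/\eps^2$ & --\\ \hline
$Q$-learning \cite{li} & synchronous & $H^4/\eps^2$ & $H^4/\eps^2$\\ \hline
Retrace, Watkins \cite{munos} & episodes & asymptotic & --\\ \hline
Tree Backup [this work] & rollouts & $H^5/(\dmin\eps^2)$ & $H^5/(\dmin\eps^2)$\\ \hline
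Watkins [this work] & uniform rollouts & $H^7/(\dmin\eps^2)$ & $H^5/(\dmin\eps^2)$\\ \hline
Tree Backup [this work] & one trajectory & $\ell^4H^5/(\dmin\eps^2)$ & --\\ \hline
\end{tabular}

\medskip
\parbox{0.92\linewidth}{\small Synchronous sampling has $\dmin=1$. Our lower bounds are for fixed $\lambda>0$. Up to a logarithm, $\ell$ is the mixing time plus the trace length $1/(1-\gamma\lambda)$.}
\end{table}

Our \textbf{main contributions} are the following.
\begin{itemize}
\item \textbf{Finite-Sample Bound for Every $\lambda$.} Theorem \ref{thm:upper} gives the complexity $\tilde O(H^5/(\dmin\eps^2))$. Its constants do not depend on $\lambda$. It requires no action gap, no pessimistic initialization, and no closeness between the behavior and target policies.
\item \textbf{A Matching Lower Bound.} Theorem \ref{thm:lower} shows that the exponent five is necessary for each $\lambda>0$. Thus the horizon exponent is four at $\lambda=0$ and five on all of $(0,1]$. The cause is an underestimation bias that $Q$-learning does not have.
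\item \textbf{Performance of Watkins's $Q(\lambda)$.} Theorem \ref{thm:greedy} treats the discontinuous algorithm without modifying it. The last iterate has complexity $\tilde O(\eps^{-2})$, with explicit polynomial dependence on all other parameters.
\item \textbf{Performance of the Online Algorithm.} Theorem \ref{thm:online} extends the upper bound to accumulating traces along a single Markovian trajectory.
\end{itemize}

\subsection{Summary of Our Techniques}

Overestimation is easy to control, because no policy earns more than the optimal value. The difficulty is to bound the iterates from below. For $Q$-learning one replaces the greedy action by an optimal action and uses monotonicity of the Bellman operator. The multi-step operator is not monotone.

To see what replaces monotonicity, consider the mean dynamics. Let $Y$ be the expected return, and suppose that the pair $(s,a)$ is updated at rate $\nu(s)\mu(a|s)$, where $\mu$ is the behavior policy. Then $\dot Q=\nu\mu\,(Y-Q)$. The trace adds to the value of a successor state $s$ the correction
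\[
\lambda\sum_a\pi(a|s)\mu(a|s)(Y-Q)(s,a)=\frac{\lambda}{\nu(s)}\sum_a\pi(a|s)\dot Q(s,a).
\]
A Boltzmann policy $\pi$ is the gradient of a smooth convex envelope $M$ of the maximum. The correction is therefore the total derivative $(\lambda/\nu(s))\frac{d}{dt}M(Q)(s)$. A derivative is not a monotone function of the path, but a sufficiently slow exponential average of $M+(\lambda/\nu)\dot M$ is. Hence the comparison with an optimal policy is valid for time averages. In the stochastic algorithm the chain rule has a second-order remainder, which we control by smoothness. For the greedy target we use an inequality on greatest convex minorants instead.

\subsection{Related Work}

The Lyapunov theory of contractive SA is surveyed in \cite{cm26}. It covers multi-step off-policy \emph{prediction}, including Retrace and Tree Backup with a fixed target \cite{cmss21}. Li et al.\ \cite{li} proved that the horizon exponent of $Q$-learning is four; see \cite{peng} for a recent single-trajectory bound. The minimax exponent over all algorithms is three \cite{azar}.

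For multi-step control, the closest work is that of Munos et al.\ \cite{munos}. They prove geometric convergence of the exact iteration from a pessimistic initialization. For the sampled algorithm they state almost sure convergence, without a rate, under a commutation condition on the target and behavior policies, and they ask whether that condition can be removed. Our bounds do not use it, but they do require a fixed behavior policy. Related algorithms have been analyzed for small $\lambda$ \cite{harutyunyan} and through error propagation \cite{kozuno}. For optimistic policy iteration and Monte Carlo control, convergence is known under uniform updates \cite{tsitsiklis}, under updates that are uniform within each state \cite{ov1}, and for discount factors below $1/2$ \cite{delattre}. It can fail otherwise \cite{bt,ov2}.

Several ingredients of our proofs are borrowed. The bound on overestimation follows \cite{tsitsiklis,munos}, with the noise separated as in \cite{wainwright}. Treating second-order terms through a smooth envelope is the idea of \cite{cmss20}. Our use of the log-sum-exp function parallels the regret analysis of exponential weights \cite{cbl}, which was applied state by state in \cite{ekm}. Greatest convex minorants are a standard tool of isotonic regression \cite{barlow}.

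Section \ref{sec:sa} presents the algorithm and the matching bounds. Section \ref{sec:app} treats the greedy and online algorithms. The proofs are in the appendices.

\section{Stochastic Approximation with Eligibility Traces}\label{sec:sa}

\subsection{Problem Setting}

Consider a Markov Decision Process (MDP) with finite state and action spaces $\cS$ and $\cA$, where $|\cA|\ge2$. It has transition kernel $P$, rewards $\cR(s,a)\in[-1,1]$, and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Let $Q^*$ be the optimal $Q$-function and $V^*(s)=\max_aQ^*(s,a)$. We write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The norm $\|\cdot\|$ is the sup-norm, $x_+$ and $x_-$ are the positive and negative parts of $x$, and inequalities between vectors hold entrywise.

Given a table $Q$ and a temperature $\tau>0$, the target policy is $\pi(a|s)\propto\exp(Q(s,a)/\tau)$. For $\tau=0$, it selects one greedy action, with ties broken by a fixed order. Along a rollout $(S_0,A_0,S_1,A_1,\dots)$ of the behavior policy $\mu$, the Tree Backup return with parameter $\lambda\in[0,1]$ is
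\begin{align}
G&=Q(S_0,A_0)+\sum_{t\ge0}(\gamma\lambda)^t\Big(\prod_{j=1}^t\pi(A_j|S_j)\Big)\delta_t,\nonumber\\
\delta_t&=\cR(S_t,A_t)+\gamma\sum_a\pi(a|S_{t+1})Q(S_{t+1},a)-Q(S_t,A_t).\label{eq:td}
\end{align}
The algorithm starts from a table with $\|Q_0\|\le H$. Iteration $k$ selects a set $B_k$ of state-action pairs and launches an independent rollout from each of them. It computes their returns $G_k(x)$ from $Q_k$ and sets
\begin{equation}\label{eq:alg}
Q_{k+1}(x)=Q_k(x)+\alpha_k\mathbf 1\{x\in B_k\}\big(G_k(x)-Q_k(x)\big),\qquad \alpha_k\in(0,1].
\end{equation}
For $\tau=0$ this is Watkins's $Q(\lambda)$, and for $\tau=\lambda=0$ it is $Q$-learning.

\begin{assumption}\label{as:mu}
The behavior policy is fixed, and $\mu(a|s)>0$ for all $(s,a)$.
\end{assumption}

\begin{assumption}\label{as:sel}
The sets $B_k$ are identically distributed, and each is independent of the past. There are weights $\nu(s)>0$ such that $d(s,a):=\Prob((s,a)\in B_k)=\nu(s)\mu(a|s)$.
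\end{assumption}

We write $\dmin$ and $d_{\max}$ for the extreme values of $d$, and $\mu_{\max}=\max_{s,a}\mu(a|s)$.

\begin{remark}
Assumption \ref{as:sel} says that the first action of a rollout also follows $\mu$. It includes asynchronous sampling, where one starting state is drawn from a distribution $\nu$. It includes one rollout from every state, as in the V-trace analysis of \cite{cmss20}, for which $\nu\equiv1$. When $\mu$ is uniform, it also includes synchronous sampling of all pairs, for which $d\equiv1$.
\end{remark}

Let $G'$ be the return of the rollout shifted by one step. Then
\begin{equation}\label{eq:rec}
G=\cR(S_0,A_0)+\gamma\Big[\sum_a\pi(a|S_1)Q(S_1,a)+\lambda\pi(A_1|S_1)\big(G'-Q(S_1,A_1)\big)\Big].
\end{equation}
The bracket is a convex combination of $G'$ and entries of $Q$. Hence $|G_k(x)|\le H$ and $\|Q_k\|\le H$ for all $k$. Taking expectations in \eqref{eq:rec}, the mean return $Y=Y(Q)$ satisfies
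\begin{equation}\label{eq:mean}
Y=\cR+\gamma PW,\qquad W(s)=\sum_a\pi(a|s)\big[(1-\lambda\mu(a|s))Q(s,a)+\lambda\mu(a|s)Y(s,a)\big].
\end{equation}

\begin{remark}
Rollouts need not be infinite. At each step one may draw an action from $\pi$ and replace $\pi$ in \eqref{eq:rec} by the point mass at that action. The rollout then ends at the first disagreement with the behavior action, after at most $1/(1-\mu_{\max})$ transitions on average. This variant has the same mean and the same convexity property, so our results on \eqref{eq:alg} and their proofs apply to it unchanged.
\end{remark}

A one-state example shows why contraction arguments fail. Take two actions with rewards $\pm1$ and uniform $\mu$. For $\tau=0$ and $Q$ near zero, $W$ is close to $\pm\lambda/(2-\gamma\lambda)$, with the sign determined by the greedy action. Thus $Y$ is discontinuous when $\lambda>0$. For small $\tau>0$, its sup-norm Lipschitz constant is at least of order $\lambda/\tau$.

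\subsection{The Trace Correction as the Derivative of a Smooth Envelope}

Let $M_\tau(Q)(s)=\tau\log\sum_a\exp(Q(s,a)/\tau)$ for $\tau>0$, and let $M_0(Q)(s)=\max_aQ(s,a)$. Define the trace correction
\[
h(s)=\sum_a\pi(a|s)\mu(a|s)(Y-Q)(s,a).
\]
The next lemma collects the properties we need. Its proof is in Appendix \ref{pf:env}.

\begin{lemma}\label{le:env}
For every $Q$ and $s$, the following hold.
\begin{enumerate}
\item $\max_aQ(s,a)\le M_\tau(Q)(s)\le\max_aQ(s,a)+\tau\log|\cA|$.
\item $W(s)\ge M_\tau(Q)(s)+\lambda h(s)-\tau\log|\cA|$, with equality when $\tau=0$.
\item If $\tau>0$, then $0\le M_\tau(Q+u)(s)-M_\tau(Q)(s)-\sum_a\pi(a|s)u(s,a)\le\|u(s,\cdot)\|^2/(2\tau)$ for all $u$.
\end{enumerate}
\end{lemma}

Fix a constant stepsize $\alpha\in(0,1]$. For any sequence of tables $Q_k$, let $Y_k,W_k,h_k$ be the corresponding quantities, and put $V_k=M_\tau(Q_k)$. Define
\[
\xi_k(x)=\frac{Q_{k+1}(x)-Q_k(x)}{\alpha d(x)}-(Y_k-Q_k)(x),\qquad
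\zeta_k(s)=\frac{V_{k+1}(s)-V_k(s)}{\alpha\nu(s)}-h_k(s).
\]

\textbf{Intuition:} The term $\xi_k$ is the usual SA noise. The term $\zeta_k$ is the error made in replacing the trace correction by the time derivative of the envelope. It is small on average because the same factor $\mu(a|s)$ governs how often $(s,a)$ is updated and how often a trace passes through it.

\subsection{Contractive Bounds for Time Averages}

For a sequence $f$ and a rate $p\in(0,1]$, write
\[
\av f^p_k=\sum_{j<k}p(1-p)^{k-1-j}f_j.
\]
Let $\rho=\alpha\dmin$ and $\chi=d_{\max}/\dmin$. For even $n$, define the tail average $\hat Q_n=\frac2n\sum_{k=n/2}^{n-1}Q_k$. The following deterministic statement is the basis of all our upper bounds. It is proved in Appendix \ref{pf:comp}.

\begin{proposition}\label{prop:comp}
Let $Q_0,\dots,Q_n$ be any sequence of tables with $\|Q_0-Q^*\|\le E$. Suppose that, for all $x$, $s$ and $k\le n$,
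\begin{equation}\label{eq:noise}
|\av{\xi(x)}_k^{\alpha d(x)}|\le\eta,\qquad|\av{\xi(x)}_k^\rho|\le\eta,\qquad\av{\zeta(s)}_k^\rho\le\eta.
\end{equation}
Put $f_k=4HE(1-\frac{\rho}{2H})^k+2H(\eta+\tau\log|\cA|)$. Then $\|Q_k-Q^*\|\le2\chi f_k$ for all $k\le n$. If $n$ is even and $\rho n\ge4$, then also $\|\hat Q_n-Q^*\|\le2f_{n/2}$.
\end{proposition}

For the tail average, perturbations are amplified by a factor of order $H$, just as they would be under a $\gamma$-contraction. This holds however unevenly the pairs are sampled.

\subsection{Putting Together: Finite-Sample Convergence Bounds}

It remains to verify \eqref{eq:noise}, which we do in Appendix \ref{pf:upper}. Given $\delta\in(0,1)$, let $\iota=\log(8n^2|\cS||\cA|/\delta)$.

\begin{theorem}\label{thm:upper}
Run \eqref{eq:alg} under Assumptions \ref{as:mu} and \ref{as:sel}, with any $\lambda\in[0,1]$, any $\tau>0$, and $\alpha_k\equiv\alpha$. For every even $n$, with probability at least $1-\delta$,
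\[
\|\hat Q_n-Q^*\|\le16H^2\exp\Big(-\frac{\alpha\dmin n}{4H}\Big)+4H\Big(6H\sqrt{\alpha\iota}+\frac{2\alpha H^2}{\tau}+\tau\log|\cA|\Big).
\]
\end{theorem}

The first term accounts for the initialization. The three terms in parentheses come from the sampling noise, the curvature of the envelope, and its distance from the maximum. The choice $\tau=H\sqrt\alpha$ makes their total contribution $\tilde O(H^2\sqrt\alpha)$, which gives the following.

\begin{corollary}\label{co:upper}
Let $\eps\in(0,1]$. With $\tau=H\sqrt\alpha$ and a suitable $\alpha=\tilde\Theta(\eps^2/H^4)$, we have $\|\hat Q_n-Q^*\|\le\eps$ with probability at least $1-\delta$ after
\[
n=\tilde O\Big(\frac{H^5}{\dmin\eps^2}\Big)
\]
iterations. Since the error never exceeds $2H$, the same complexity holds in expectation.
\end{corollary}

\subsection{Order-Wise Tightness and the Price of Traces}

For $Q$-learning, the exponent five in \cite{cmss20,wainwright} was later reduced to four \cite{li}. The next theorem rules out such an improvement once $\lambda>0$. Its proof is in Appendix \ref{pf:lower}.

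\begin{theorem}\label{thm:lower}
For each $\lambda\in(0,1]$ there is $c>0$ with the following property. Let $0<\eps\le c$ and $H\ge c^{-1}\log(H/\eps)$. Let $|\cS|=\lceil H^6/\eps^2\rceil$, $|\cA|=2$ and $\mu\equiv1/2$, and take any sampling scheme satisfying Assumption \ref{as:sel} with $d(x)\equiv d\ge1/(2|\cS|)$.

Run \eqref{eq:alg} from $Q_0=0$ with arbitrary deterministic temperatures $\tau_k\ge0$. Use deterministic stepsizes such that $\alpha_k$ is non-increasing, $(k+1)\alpha_k$ is non-decreasing, and $\alpha_n\le c$. Let $\hat Q$ be any fixed convex combination of the iterates $Q_k$ with $n/2\le k\le n$. If
\[
n\le\frac{c\,H^5}{d\,\eps^2\log^4(H/\eps)},
\]
then there is an MDP on which $\E\|\hat Q-Q^*\|>\eps$.
\end{theorem}

The stepsize condition covers constant stepsizes and the schedules $a/(k+K)^\omega$ with $K\ge1$ and $\omega\in(0,1]$. The output can be the last iterate or the tail average. As in Corollary \ref{co:upper}, the tuning may depend on $H$, $\eps$, $\lambda$ and the sampling scheme, but not on the unknown MDP.

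Corollary \ref{co:upper} and Theorem \ref{thm:lower} show that the optimally tuned algorithm has worst-case complexity $\tilde\Theta(H^5/(\dmin\eps^2))$ for each fixed $\lambda\in(0,1]$. Under synchronous sampling, $Q$-learning solves the same MDPs in $\tilde O(H^4/\eps^2)$ iterations, by \cite{li} and an affine change of the rewards. The number of states is polynomial in $H/\eps$, so logarithmic factors cannot absorb the difference. The separation concerns exponents: our constant $c$ is very small, and it tends to zero with $\lambda$.

\textbf{Intuition:} Suppose that a state offers a safe action and a slightly worse gamble, whose estimate fluctuates by $H\sqrt\alpha$. The gamble is sometimes greedy. At those times $Q$-learning passes on its \emph{estimate}, which is at least that of the safe action. A trace also passes on part of its \emph{true value}, which is lower. For a suitable gap, the net effect is a loss of order $H\sqrt\alpha$. We put about $H$ such decisions in series and obtain a bias of order $H^2\sqrt\alpha$. This forces $\alpha\lesssim\eps^2/H^4$, while forgetting the initialization takes about $H/(\alpha d)$ iterations.

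\section{Applications to the Greedy and Online Algorithms}\label{sec:app}

Proposition \ref{prop:comp} does not depend on how the tables are generated. We now apply it in two settings where \eqref{eq:noise} is harder to verify. The letter $C$ denotes universal constants.

\subsection{Watkins's $Q(\lambda)$ Algorithm}

When $\tau=0$, the envelope has unbounded curvature. Each change of greedy action contributes to $\zeta_k$, and without an action gap such changes may continue forever. We show that their contribution is at most of the order of the geometric mean of the noise level and the current error. This allows us to halve the error repeatedly; see Appendix \ref{pf:greedy}. Let $\Lambda=1/(1-\gamma\lambda\mu_{\max})$.

\begin{theorem}\label{thm:greedy}
Run \eqref{eq:alg} under Assumptions \ref{as:mu} and \ref{as:sel}, with any $\lambda\in[0,1]$, $\tau=0$, and $\alpha_k\equiv\alpha$. Let $T=\lceil2H\log(32\chi H)/(\alpha\dmin)\rceil$. With probability at least $1-\delta$, for all $k\le n$,
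\[
\|Q_k-Q^*\|\le4H\,2^{-k/T}+C\chi^3\Lambda^3H^3\sqrt{\alpha\iota}.
\]
Hence $\tilde O(\chi^6\Lambda^6H^7/(\dmin\eps^2))$ iterations suffice for accuracy $\eps$.
\end{theorem}

For uniform behavior and uniform starting states, $\chi=1$ and $\Lambda\le2$. In that case $\tilde O(|\cS||\cA|H^7/\eps^2)$ transitions suffice in expectation, even for $\lambda=1$.

\subsection{Online Learning from a Single Trajectory}

Let $(S_k,A_k)$ be one trajectory of $\mu$. The online Tree Backup algorithm is
\begin{equation}\label{eq:online}
z_k=\gamma\lambda\pi_k(A_k|S_k)z_{k-1}+\mathbf 1_{(S_k,A_k)},\qquad Q_{k+1}=Q_k+\alpha\delta_kz_k.
\end{equation}
Here $z_{-1}=0$, $\|Q_0\|\le H$, and $\mathbf 1_x$ is a coordinate vector. Both the target policy $\pi_k$ and the temporal difference $\delta_k$ of \eqref{eq:td} are computed from $Q_k$.

\begin{assumption}\label{as:mix}
The chain $(S_k)$ is irreducible and aperiodic, with stationary distribution $\nu$ and total variation $1/4$-mixing time $t_{\rm mix}\ge1$.
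\end{assumption}

Put $d(s,a)=\nu(s)\mu(a|s)$ as before, and let
\[
\ell=\big\lceil t_{\rm mix}+(1-\gamma\lambda)^{-1}\big\rceil\,\big\lceil\log_2(H^2/(\alpha\dmin))\big\rceil.
\]

\begin{theorem}\label{thm:online}
Run \eqref{eq:online} under Assumptions \ref{as:mu} and \ref{as:mix}, with any $\lambda\in[0,1]$ and $\tau=H\ell^2\sqrt\alpha$. Suppose that $n$ is even and $CH\ell^2\sqrt{\alpha\iota}\le1$. With probability at least $1-\delta$,
\[
\|\hat Q_n-Q^*\|\le16H^2\exp\Big(-\frac{\alpha\dmin n}{4H}\Big)+CH^2\ell^2\sqrt\alpha\,\big(\sqrt\iota+\log|\cA|\big).
\]
\end{theorem}

The proof is in Appendix \ref{pf:online}. The resulting complexity is $\tilde O(\ell^4H^5/(\dmin\eps^2))$ transitions. The algorithm uses no projection, and boundedness of its iterates is part of the proof.

\section{Conclusion}

Under a fixed behavior policy, the time averages of Tree Backup obey a comparison principle although its mean operator is neither monotone nor a sup-norm contraction. This gives the complexity $\tilde\Theta(H^5/(\dmin\eps^2))$ for every fixed $\lambda>0$, one power of the horizon more than $Q$-learning. The matching bounds concern the rollout model with a tuned temperature. For the exactly greedy target under uniform sampling, we have only placed the exponent between five and seven. We have not optimized the dependence on $\ell$ for the online algorithm, and our arguments do not cover behavior policies that change with the iterates.

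\appendix

\section{Proofs of the Results in Section \ref{sec:sa}}

We use two classical results.

\emph{Freedman's inequality} \cite{freedman}. Suppose that a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$. Then its final value exceeds $\sqrt{2vt}+\frac23bt$ in absolute value with probability at most $2e^{-t}$.

\emph{Berry--Esseen bounds} \cite{cgs}. Let $Z$ be a sum of independent centered variables, each bounded by $b$, and let $\varsigma^2>0$ be its variance. Then the Kolmogorov and $1$-Wasserstein distances between $Z$ and $\mathcal N(0,\varsigma^2)$ are at most $Cb/\varsigma$ and $Cb$, respectively.

\subsection{Proof of Lemma \ref{le:env}}\label{pf:env}

Part 1 follows by bounding the sum of exponentials through its largest term. For part 2, equation \eqref{eq:mean} gives $W(s)=\sum_a\pi(a|s)Q(s,a)+\lambda h(s)$. The difference $M_\tau(Q)(s)-\sum_a\pi(a|s)Q(s,a)$ is $\tau$ times the entropy of $\pi(\cdot|s)$, and so is at most $\tau\log|\cA|$. For part 3, the gradient of $M_\tau(\cdot)(s)$ is $\pi(\cdot|s)$. At any point, its second derivative in the direction $u$ is $1/\tau$ times the variance of $u(s,\cdot)$ under the Boltzmann distribution there. This lies in $[0,\|u(s,\cdot)\|^2/\tau]$, and Taylor's theorem applies. \qed

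\subsection{Proof of Proposition \ref{prop:comp}}\label{pf:comp}

Put $e_k=Q_k-Q^*$, $y_k=Y_k-Q^*$, $w_k=W_k-V^*$ and $v_k=V_k-V^*$. Then $y_k=\gamma Pw_k$. Write $\av\cdot$ for $\av\cdot^\rho$. For a sequence $g$, let $\bar g_k=\av g_k+(1-\rho)^kg_0$ and $\Delta g_k=g_{k+1}-g_k$. Induction on $k$ gives
\begin{equation}\label{eq:avg}
\bar g_{k+1}=\bar g_k+\rho(g_k-\bar g_k),\qquad\av{\Delta g}_k=\rho(g_k-\bar g_k).
\end{equation}

\paragraph{Step 1: The upper bound.}
Since $Q^*(s,a)\le V^*(s)$, equation \eqref{eq:mean} yields
\[
\|(y_k)_+\|\le\gamma\max\{\|(e_k)_+\|,\|(y_k)_+\|\}.
\]
Hence $\|(y_k)_+\|\le\gamma\|(e_k)_+\|$. The sequence $p_k(x)=e_k(x)-\av{\xi(x)}_k^{\alpha d(x)}$ satisfies
\begin{equation}\label{eq:denoise}
p_{k+1}(x)=(1-\alpha d(x))p_k(x)+\alpha d(x)y_k(x).
\end{equation}
Let $r_k=E(1-\rho/H)^k+H\eta$. We have $p_0\le r_0-\eta$. If $p_k\le r_k-\eta$, then $e_k\le r_k$, and
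\[
p_{k+1}(x)\le r_k-\eta-\alpha d(x)(r_k/H-\eta)\le r_{k+1}-\eta.
\]
Thus $e_k\le r_k\le f_k$ for all $k\le n$. A second induction, using \eqref{eq:avg}, gives
\[
\bar e_k\le2E\Big(1-\frac\rho{2H}\Big)^k+H\eta\le f_k.
\]

\paragraph{Step 2: Averaging restores monotonicity.}
Let $\kappa(x)=\dmin/d(x)\in(0,1]$. Define, entrywise,
\[
J_k=(1-\kappa)\bar e_k+\kappa e_k,\qquad b_k=(1-\rho)^kE+\eta+\tau\log|\cA|.
\]
Average the identity $y_k=e_k+\Delta e_k/(\alpha d)-\xi_k$ and use \eqref{eq:avg}. This gives
\begin{equation}\label{eq:J}
J_k=\av y_k+(1-\rho)^ke_0+\av\xi_k\ge\gamma P\av w_k-b_k.
\end{equation}
By part 2 of Lemma \ref{le:env} and the definition of $\zeta_k$,
\[
w_k\ge v_k+\lambda\frac{\Delta v_k}{\alpha\nu}-\lambda\zeta_k-\tau\log|\cA|.
\]
Part 1 gives $v_0\le E+\tau\log|\cA|$. Averaging, we therefore obtain
\[
\av{w(s)}_k\ge(1-\theta_s)\bar v_k(s)+\theta_sv_k(s)-b_k,\qquad\theta_s=\frac{\lambda\dmin}{\nu(s)}\in[0,1].
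\]
The coefficients of $\bar v_k(s)$ and $v_k(s)$ are non-negative. Let $a^*$ be an optimal action at $s$. Then $v_j(s)\ge e_j(s,a^*)$ for all $j$. Moreover, $\theta_s=\lambda\mu(a^*|s)\kappa(s,a^*)$, because $d=\nu\mu$. It follows that
\begin{equation}\label{eq:w}
\av{w(s)}_k\ge(1-\lambda\mu(a^*|s))\,\bar e_k(s,a^*)+\lambda\mu(a^*|s)\,J_k(s,a^*)-b_k.
\end{equation}

\paragraph{Step 3: The lower bound.}
We show by induction that $\bar e_k\ge-f_k$. This holds for $k=0$. If it holds at $k$, then \eqref{eq:J} and \eqref{eq:w} give
\[
\|(J_k)_-\|\le\gamma\max\{f_k,\|(J_k)_-\|\}+2b_k.
\]
Since $f_k\ge2Hb_k$, this implies $\|(J_k)_-\|\le\gamma f_k+2b_k\le f_k$. By \eqref{eq:avg}, we have $\bar e_{k+1}=(1-\alpha d)\bar e_k+\alpha dJ_k$. Therefore
\[
-\bar e_{k+1}\le f_k-\rho(f_k/H-2b_k)\le f_k-2\rho E\Big(1-\frac\rho{2H}\Big)^k=f_{k+1}.
\]

\paragraph{Step 4: Conclusion.}
We have shown that $\|\bar e_k\|\le f_k$ and $J_k\ge-f_k$. Thus $\kappa e_k=J_k-(1-\kappa)\bar e_k\ge-2f_k$. Together with Step 1, this proves the bound on $Q_k$. Finally, \eqref{eq:avg} gives
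\[
\sum_{k=n/2}^{n-1}e_k=\sum_{k=n/2}^{n-1}\bar e_k+\frac{\bar e_n-\bar e_{n/2}}\rho,
\]
so $\|\hat Q_n-Q^*\|\le(1+4/(\rho n))f_{n/2}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

If $\alpha\iota>1$ or $\rho n<4$, the claimed bound exceeds $2H$ and there is nothing to prove. Assume otherwise, and let $\cF_k$ be the history before iteration $k$. We have
\[
\E[\xi_k(x)|\cF_k]=0,\qquad|\xi_k(x)|\le\frac{4H}{d(x)},\qquad\E[\xi_k(x)^2|\cF_k]\le\frac{4H^2}{d(x)}.
\]
Fix $k$ and $p\le\alpha d(x)$. Since $\sum_jp^2(1-p)^{2j}\le p$, the martingale differences that sum to $\av{\xi(x)}_k^p$ are bounded by $4\alpha H$ and have total conditional variance at most $4\alpha H^2$. By Freedman's inequality,
\begin{equation}\label{eq:eta0}
|\av{\xi(x)}_k^p|\le\eta_0:=6H\sqrt{\alpha\iota}
\end{equation}
with probability at least $1-2e^{-\iota}$.

Next, $|\Delta V_k(s)|\le\|\Delta Q_k(s,\cdot)\|\le2\alpha H$. The row $Q_k(s,\cdot)$ changes with conditional probability at most $\sum_ad(s,a)=\nu(s)$. So $\zeta_k(s)-\E[\zeta_k(s)|\cF_k]$ satisfies the three bounds above, with $\nu(s)$ in place of $d(x)$. Its average at rate $\rho$ therefore also obeys \eqref{eq:eta0}. Moreover,
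\[
\sum_a\pi_k(a|s)\,\E[\Delta Q_k(s,a)|\cF_k]=\alpha\nu(s)h_k(s),
\]
where $\pi_k$ is the target policy of $Q_k$. Part 3 of Lemma \ref{le:env} now gives $\E[\zeta_k(s)|\cF_k]\le2\alpha H^2/\tau$.

By a union bound, \eqref{eq:noise} holds with $\eta=\eta_0+2\alpha H^2/\tau$ with probability at least $1-\delta$. Apply Proposition \ref{prop:comp} with $E=2H$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Let $\bar\Phi$ be the standard normal tail function. Set
\[
\beta=\frac\lambda2,\qquad z=\frac{10}{\sqrt\beta},\qquad c_0=\frac{\beta z\bar\Phi(6z)}{12}<1,\qquad K=\frac6{c_0}.
\]
In this proof $\alpha=\alpha_n$ and $\iota=\log(H/\eps)$. Constants in $O(\cdot)$ depend only on $\lambda$. We take $c$ sufficiently small in terms of $\lambda$, which also makes $\alpha$, $\eps$ and $\iota/H$ small. Suppose, for a contradiction, that $\E\|\hat Q-Q^*\|\le\eps$ on every MDP.

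In both MDPs below, $\circ$ denotes an absorbing state with zero rewards. Its entries remain zero. Unused states are also absorbing with zero rewards.

\paragraph{Step 1: The stepsize cannot be small.}
Consider a state with two actions. The first earns $1$ and stays, and the second earns $0$ and moves to $\circ$. The second entry remains zero. The first entry $q_k$ lies in $[0,H]$ and has optimal value $H$. By \eqref{eq:mean}, its mean return satisfies $Y\le1+\gamma((1-\beta)q_k+\beta Y)$. Hence
\[
H-Y\ge\frac{\gamma(1-\beta)}{1-\gamma\beta}(H-q_k)\ge\Big(1-\frac2H\Big)(H-q_k).
\]
It follows that $\E[H-q_k]\ge H\exp(-\frac{4d}H\sum_{j<n}\alpha_j)$ for every $k\le n$. Accuracy $\eps$ thus requires $d\sum_{j<n}\alpha_j\ge H\iota/4$.

Our hypotheses give $n\le(H/\eps)^{12}$ and $\alpha_j\le(n+1)\alpha/(j+1)$. So $\sum_{j<n}\alpha_j\le26n\alpha\iota$, and
\begin{equation}\label{eq:alpha}
dn\alpha\ge\frac H{104},\qquad\alpha\ge\frac{\eps^2\iota^4}{104\,cH^4}\ge\Big(\frac\eps H\Big)^4.
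\end{equation}
Also, $\alpha\le\alpha_j\le4\alpha$ whenever $n/4\le j\le n$.

\paragraph{Step 2: The hard MDP.}
Define
\[
m=\Big\lfloor\frac H{10^6\iota}\Big\rfloor,\quad\eta=\min\Big\{K\eps,\frac{m\sqrt\alpha}2\Big\},\quad\sigma=\frac\eta{\sqrt\alpha},\quad L=\Big\lceil\frac{K\eps}\eta\Big\rceil,\quad R=\Big\lceil\frac{100\iota}{c_0^2\alpha}\Big\rceil.
\]
For small $c$, we have $m\ge2$, and \eqref{eq:alpha} gives $\alpha\ge4K^2\eps^2/m^4$. Thus $L\le m$. We also have $\gamma^m\ge1/2$ and $\sigma\le m/2$. Put
\[
a_0=0,\qquad a_i=\gamma a_{i-1}+c_0\eta,\qquad\Gamma_i=\gamma a_{i-1}+z\eta.
\]
For small $c$ and $i\le L+1$,
\begin{equation}\label{eq:gaps}
0<\Gamma_i\le(z+2)K\eps\le\min\{1,\sigma\},\qquad\gamma a_L\ge c_0\eta L/2\ge3\eps.
\end{equation}
The MDP has two parts.
\begin{itemize}
\item \emph{Two paths.} From the state $\pm j$, where $1\le j\le m$, both actions earn $\pm r$ and lead to $\pm(j-1)$. Here $\pm0$ means $\circ$, and $r=\sigma/(1+\gamma+\dots+\gamma^{m-1})\le1$. Thus $V^*(\pm m)=\pm\sigma$.
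\item \emph{Layers $1,\dots,L+1$, with $R$ states each.} In layer $i$, the \emph{safe} action earns $0$ and leads to a uniformly random state of layer $i-1$, where layer $0$ is $\{\circ\}$. The \emph{gamble} earns $-\Gamma_i$ and leads to $+m$ or $-m$ with equal probability.
\end{itemize}
By \eqref{eq:alpha}, this uses at most $H^6/\eps^2$ states. Every safe action has optimal value $0$. By \eqref{eq:rec}, entries and returns on the paths lie between zero and their optimal values. By \eqref{eq:rec} and \eqref{eq:gaps}, all entries, returns and values of $W$ lie in $[-2\sigma,\sigma]$.

\paragraph{Step 3: Blocks.}
Fix $k\in[n/2,n]$. Let $N=\lceil40\iota/\alpha\rceil$ and $\vartheta=(1-\alpha)^N\le(\eps/H)^{40}$. Take $2m+1$ consecutive blocks of $\lceil2N/d\rceil$ iterations each, with endpoints $t_0<\dots<t_{2m+1}=k$. A block has length at most $83\iota/(\alpha d)$, so \eqref{eq:alpha} gives $t_0\ge n/4$.

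Let $\mathcal E_0$ be the event that every entry is selected at least $N$ times in every block. By the Chernoff bound, it fails with probability at most $2|\cS|(2m+1)e^{-N/4}\le(\eps/H)^5$. Condition on all the sets $B_j$, and assume that $\mathcal E_0$ holds.

Each entry is then a fixed convex combination of its initial value and its past returns. After a full block, everything preceding that block has total weight at most $\vartheta$. By \eqref{eq:rec} and induction on $j$, the entries and returns at $\pm j$ are within $j\vartheta\sigma$ of their optimal values during $[t_j,k]$. Since $m\vartheta\sigma\le\eta\sqrt\alpha$, every gamble return in layer $i$ during $[t_m,k]$ equals
\begin{equation}\label{eq:gamble}
-\Gamma_i\pm\gamma\sigma+O(\eta\sqrt\alpha),
\end{equation}
with a fair random sign.

\paragraph{Step 4: Each layer loses $c_0\eta$.}
Let $\overline W_t(i)$ be the average of $W_t$ over layer $i$, so that $\overline W_t(0)=0=-a_0$. For $1\le i\le L$, let $\mathcal E_i$ be the event that $\mathcal E_{i-1}$ holds and
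\[
\overline W_t(i)\le-a_i\qquad\text{for all }t\in[t_{m+i},k].
\]
Condition in addition on all rollouts launched from the paths and from layers below $i$, and assume that $\mathcal E_{i-1}$ holds. These rollouts determine the entries of those states at all times. By \eqref{eq:rec}, a return launched from layer $i$ uses no other entries. The returns launched from layer $i$ are therefore conditionally independent. All expectations in this step are conditional.

Fix $t\in[t_{m+i},k]$ and a state $s$ in layer $i$. Let $X$ and $U$ be its safe and gamble entries at time $t$. During $[t_{m+i-1},k]$, the mean safe return is at most $-\gamma a_{i-1}=-\Gamma_i+z\eta$. Together with \eqref{eq:gamble}, this gives
\[
\E X\le-\Gamma_i+z\eta+O(\eta\sqrt\alpha),\qquad\E U=-\Gamma_i+O(\eta\sqrt\alpha).
\]
Let $Z=(X-\E X)-(U-\E U)$, and let $\varsigma^2$ be its variance. Each return in $X$ or $U$ has weight at most $4\alpha$ and lies in an interval of length $3\sigma$. So $Z$ is a sum of independent centered terms bounded by $12\eta\sqrt\alpha$, and
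\[
\varsigma^2\le2\cdot4\alpha\,(3\sigma/2)^2=18\eta^2.
\]
For $j\le N$, the $j$-th most recent gamble return has weight at least $\alpha(1-4\alpha)^{j-1}$. By \eqref{eq:gamble}, its variance is at least $\sigma^2/2$. Hence $\varsigma^2\ge(\sigma^2/2)(\alpha/16)$. We conclude that $\eta/6\le\varsigma\le5\eta$.

Let $p$ be the target probability of the safe action. At every temperature, $p\le1-\frac12\mathbf 1\{X<U\}$. By \eqref{eq:mean},
\[
W_t(s)+\Gamma_i\le(1-\beta)\big[U+\Gamma_i+(X-U)_+\big]+\beta z\eta\,p+O(\eta\sqrt\alpha).
\]
We have $X-U\le z\eta+Z+O(\eta\sqrt\alpha)$ and $\E(z\eta+Z)_+=z\eta+\E(-Z-z\eta)_+$. Put $u=z\eta/\varsigma\le6z$, and let $Z_0$ be standard normal. The Berry--Esseen bounds give
\[
\E W_t(s)+\Gamma_i\le z\eta+\varsigma\,\E(Z_0-u)_+-\tfrac12\beta z\eta\,\bar\Phi(u)+O(\eta\sqrt\alpha).
\]
The Mills ratio inequality gives $\E(Z_0-u)_+\le\bar\Phi(u)/u$. Also, $\varsigma/u\le25\eta/z=\beta z\eta/4$. The two middle terms therefore sum to at most $-\frac14\beta z\eta\bar\Phi(6z)=-3c_0\eta$. For small $c$,
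\[
\E W_t(s)\le-\Gamma_i+z\eta-2c_0\eta=-a_i-c_0\eta.
\]
The $R$ variables $W_t(s)$ in layer $i$ are conditionally independent and have range at most $3\sigma$. By Hoeffding's inequality,
\[
\Prob\big(\overline W_t(i)>-a_i\big)\le\exp(-2Rc_0^2\alpha/9)\le(\eps/H)^{22}.
\]
A union bound over $t$ and $i$ shows that $\mathcal E_L$ fails with unconditional probability at most $(\eps/H)^4$.

\paragraph{Step 5: Conclusion.}
Let $x$ be a safe pair in layer $L+1$. Condition on the selections and on the rollouts launched from the paths and the lower layers. On $\mathcal E_L$, all returns for $x$ in the last block have mean at most $-\gamma a_L\le-3\eps$. Earlier values have weight at most $\vartheta$. Off $\mathcal E_L$, we still have $Q_k(x)\le H$. Hence $\E Q_k(x)\le-2\eps$.

The MDP does not depend on $k$, so this holds for every $k\in[n/2,n]$. Thus $\E\hat Q(x)\le-2\eps$, whereas $Q^*(x)=0$. This is the required contradiction. \qed

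\section{Proofs of the Results in Section \ref{sec:app}}

\subsection{Proof of Theorem \ref{thm:greedy}}\label{pf:greedy}

The following lemma replaces smoothness. It says that following an approximate leader nearly preserves the distance to non-decreasing sequences.

\begin{lemma}\label{le:leader}
Let $q_0,\dots,q_N\in\mathbb R^{\cA}$ and $u_j=q_{j+1}-q_j$. Suppose that the actions $g_j$ satisfy $q_i(g_j)\ge\max_aq_i(a)-\varrho$ for $i\in\{j,j+1\}$. Then there is a non-decreasing sequence $m_0,\dots,m_{N-1}$, bounded in absolute value by $\max_j\|u_j\|$, with the following properties.
\begin{enumerate}
\item $\sum_jm_j=\max_aq_N(a)-\max_aq_0(a)$.
\item If $b\ge\max_j\|u_j\|$ and each sequence $j\mapsto\tilde u_j(a)\in[-b,b]$ is non-decreasing, then
\[
\sum_j(u_j(g_j)-m_j)^2\le\sum_a\sum_j(u_j(a)-\tilde u_j(a))^2+12|\cA|\varrho b.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(v_j)$ be the greatest convex minorant of $j\mapsto\max_aq_j(a)$, and let $m_j=v_{j+1}-v_j$. The minorant touches the maximum at $0$, at $N$, and at each $j$ with $m_j>m_{j-1}$. Its slopes are averages of increments of the maximum. This gives the bound on $m_j$ and part 1.

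Fix $a$. Put $\phi_j=(q_j(a)-v_j+\varrho)_+$ and $D_j=\phi_{j+1}-\phi_j$. At every touching point, $\phi_j\le\varrho$. Summation by parts gives
\begin{align*}
\sum_jD_j(\tilde u_j(a)-m_j)={}&\phi_N(\tilde u_{N-1}(a)-m_{N-1})-\phi_0(\tilde u_0(a)-m_0)\\
&-\sum_{j=1}^{N-1}\phi_j(\tilde u_j(a)-\tilde u_{j-1}(a))+\sum_{j=1}^{N-1}\phi_j(m_j-m_{j-1})\le6\varrho b.
\end{align*}
The positive part is monotone and $1$-Lipschitz, so $D_j^2\le D_j(u_j(a)-m_j)$. Hence
\[
\sum_jD_j^2\le\frac12\sum_jD_j^2+\frac12\sum_j(u_j(a)-\tilde u_j(a))^2+6\varrho b.
\]
When $a=g_j$, neither $\phi_j$ nor $\phi_{j+1}$ is truncated, and so $D_j=u_j(g_j)-m_j$. Summing over $a$ proves part 2.
\end{proof}

We may assume that $\alpha\iota\le1$. Let $\eta_0$ be as in \eqref{eq:eta0}, and put $N=\lfloor1/(\alpha d_{\max})\rfloor$. Then $\rho N\le1$ and $\alpha\nu(s)N\ge|\cA|/(2\chi)$.

The estimates of Appendix \ref{pf:upper} show that the following hold together with probability at least $1-\delta$. The first two bounds in \eqref{eq:noise} hold with $\eta_0$. For each $x$, the sum of $\alpha d(x)\xi_k(x)$ over any window of at most $N$ iterations before $n$ is at most $\eta_0$ in absolute value. We work on this event.

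Suppose that $\|Q_k-Q^*\|\le E$ for all $k\in[k_0,n]$, where $E\ge\chi\eta_0$.

\paragraph{Step 1: One window.}
Take a window of $N'\le N$ iterations inside $[k_0,n]$, and index it from $j=0$. Let $g_j(s)$ be the greedy action. Define
\[
X(Q)=\cR+\gamma PM_0(Q)-Q,\qquad u_j(s,a)=\mu(a|s)(Y_j-Q_j)(s,a).
\]
By \eqref{eq:mean} and Lemma \ref{le:env},
\[
Y_j-Q_j=X(Q_j)+\gamma\lambda Ph_j,\qquad h_j(s)=u_j(s,g_j(s)).
\]
The map $X$ is $2$-Lipschitz and vanishes at $Q^*$. Hence $\|Y_j-Q_j\|\le2\Lambda E$.

Let $\tilde Q_0$ be the table at the start of the window, and let $\tilde Q_{j+1}=\tilde Q_j+\alpha\nu u_j$. Then $\|\tilde Q_j-Q_j\|\le\eta_0$ and $\|\tilde Q_{j+1}-\tilde Q_j\|\le2\Lambda E/N$. Since $\|\Delta Q_j\|\le2\alpha H\le\eta_0$, the action $g_j(s)$ is within $4\eta_0$ of the maximum in both $\tilde Q_j(s,\cdot)$ and $\tilde Q_{j+1}(s,\cdot)$.

Put $K=4\Lambda^2E/N$. For each $s$, apply Lemma \ref{le:leader} to
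\[
q_j(a)=\frac{\tilde Q_j(s,a)}{\alpha\nu(s)}+K\sum_{i<j}i,\qquad\varrho=\frac{4\eta_0}{\alpha\nu(s)}.
\]
The increments are $u_j(s,a)+Kj$, and they are bounded by $6\Lambda^2E$. Write the resulting non-decreasing sequence as $m_j(s)+Kj$. Then $|m_j(s)|\le10\Lambda^2E$. Define
\[
\tilde u_j(s,a)=\mu(a|s)\big[X(\tilde Q_j)+\gamma\lambda Pm_j\big](s,a).
\]
Its increments in $j$ are at least $-4\Lambda E/N-\gamma\lambda\mu_{\max}K=-K$. So $\tilde u_j(s,a)+Kj$ is non-decreasing. It is also bounded by $18\Lambda^2E$, and we may use it in part 2 of the lemma.

Let $\omega^2=\max_s\frac1N\sum_{j<N'}(h_j(s)-m_j(s))^2$. Using Minkowski's inequality and $\sum_a\mu(a|s)^2\le\mu_{\max}$, we obtain
\[
\omega^2\le\mu_{\max}(2\eta_0+\gamma\lambda\omega)^2+C\chi\Lambda^2\eta_0E.
\]
Put $r=\gamma\lambda\sqrt{\mu_{\max}}\le1-1/(2\Lambda)$. By convexity, the first term is at most $4\eta_0^2/(1-r)+r\omega^2$. Therefore $\omega^2\le C\chi\Lambda^3\eta_0E$. Part 1 of the lemma now gives
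\begin{equation}\label{eq:window}
\sum_{j<N'}\zeta_j(s)\le\sum_{j<N'}(m_j(s)-h_j(s))+\frac{\eta_0}{\alpha\nu(s)}\le N(\omega+2\chi\eta_0)\le Nb,
\end{equation}
where $b=C\sqrt{\chi\Lambda^3\eta_0E}$.

\paragraph{Step 2: Halving the error.}
Restart all averages at $k_0$. The first two quantities in \eqref{eq:noise} are then at most $2\eta_0$. By \eqref{eq:window}, the sum of $\zeta(s)$ over any $i$ consecutive iterations after $k_0$ is at most $(i+N)b$. Summation by parts bounds its restarted average by
\[
\sum_{i\ge1}\rho^2(1-\rho)^{i-1}(i+N)b=(1+\rho N)b\le2b.
\]
Apply Proposition \ref{prop:comp} from time $k_0$. For $k_0+T\le k\le n$, it gives
\[
\|Q_k-Q^*\|\le\frac E4+C\chi H\sqrt{\chi\Lambda^3\eta_0E}.
\]
The right side is at most $E/2$ whenever $E\ge C'\chi^3\Lambda^3H^2\eta_0$, for a large universal constant $C'$. Start from $k_0=0$ and $E=2H$, and repeat until $E$ falls below this level. \qed

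\subsection{Proof of Theorem \ref{thm:online}}\label{pf:online}

Let $\cF_k=\sigma(S_0,A_0,\dots,S_k)$, so that $Q_k$ is $\cF_k$-measurable. Put $\vartheta=\alpha\dmin/H^2$. By the choice of $\ell$, we have $(\gamma\lambda)^\ell\le\vartheta$, and after $\ell$ steps the chain is within $\vartheta$ of stationarity in total variation. Also, $\|z_k\|_1\le1/(1-\gamma\lambda)\le\min\{\ell,H\}$, and $\tau\le1$.

\paragraph{Step 1: Frozen updates.}
For $k\ge2\ell$, let $Q'$ be the table $Q_{k-2\ell}$ clipped to $[-2H,2H]$, and let $\pi'$ be its target policy. Let $F_k(x)$ be the value of $\delta_kz_k(x)$ computed from $Q'$ and $\pi'$, with the trace started at time $k-\ell+1$. Let $N_k(x)$ count the visits to $x$ at times $k-\ell+1,\dots,k$. For states, put
\[
F_k(s)=\sum_a\pi'(a|s)F_k(s,a),\qquad N_k(s)=\sum_aN_k(s,a).
\]
For a stationary chain and an untruncated trace, expanding $z_k(x)$ over past visits to $x$ shows that the frozen update has mean $d(x)(Y(Q')-Q')(x)$. Truncation and mixing each change this by at most $10H^2\vartheta$. Hence
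\begin{equation}\label{eq:frozen}
\big|\E[F_k(x)|\cF_{k-2\ell}]-d(x)(Y(Q')-Q')(x)\big|\le20\alpha\dmin.
\end{equation}
We also have $|F_k(x)|\le5HN_k(x)$, $N_k(x)\le\ell$, and $\E[N_k(x)|\cF_{k-2\ell}]\le2\ell d(x)$.

\paragraph{Step 2: Concentration.}
Let $Z_k$ be either $F_k(x)/H$ or $N_k(x)$. Put $\tilde Z_k=Z_k-\E[Z_k|\cF_{k-2\ell}]$ for $k\ge2\ell$, and set both sequences to zero before then. The variable $Z_k$ is $\cF_{k+1}$-measurable. Along each residue class modulo $2\ell+1$, the $\tilde Z_k$ are therefore martingale differences. They are bounded by $C\ell$ and have conditional variance at most $C\ell^2d(x)$.

Apply Freedman's inequality to each class, as in Appendix \ref{pf:upper}, and sum over the classes. With probability at least $1-\delta$, for all $x$, all $k\le n$ and $p\in\{\rho,\alpha d(x)\}$,
\begin{equation}\label{eq:conc}
\frac{|\av{\tilde Z}_k^p|}{d(x)}\le C\ell^2\sqrt{\alpha\iota},\qquad\text{and hence}\qquad\frac{\av{N(x)}_k^p}{d(x)}\le3\ell.
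\end{equation}
We include in this event the same bounds for $F_k(s)$ and $N_k(s)$, with $\nu(s)$ in place of $d(x)$ and $p=\rho$. We work on this event.

\paragraph{Step 3: The cost of freezing.}
Suppose that $\|Q_j\|\le2H$ for all $j\le k$. Then clipping is inactive and $|\delta_j|\le5H$. For $j\in[k-2\ell,k]$ and all $s$,
\[
\|Q_j-Q'\|\le10\alpha H\ell^2,\qquad\|\pi_j(\cdot|s)-\pi'(\cdot|s)\|_1\le\frac{2\|Q_j-Q'\|}\tau\le20\sqrt\alpha.
\]
A product of at most $\ell$ trace coefficients thus changes by at most $20\ell\sqrt\alpha$. The temporal difference changes by at most $CH\sqrt\alpha$, and the discarded part of the trace has mass at most $H\vartheta$. Consequently,
\[
|\delta_kz_k(x)-F_k(x)|\le CH\ell\sqrt\alpha\,N_k(x)+5\alpha\dmin.
\]
Equation \eqref{eq:mean} implies
\begin{equation}\label{eq:Ybound}
\|Y(Q)\|\le\max\{H,1+\gamma\|Q\|\}.
\end{equation}
Subtracting the equations \eqref{eq:mean} for $Q_k$ and $Q'$, we get
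\[
\|Y_k-Y(Q')\|\le\frac{\|Q_k-Q'\|+40H\sqrt\alpha}{1-\gamma\lambda}\le CH\ell\sqrt\alpha.
\]
The corresponding values of $h$ differ by at most the same order. Together with \eqref{eq:frozen}, these estimates give
\[
\Big|\xi_k(x)-\frac{F_k(x)-\E[F_k(x)|\cF_{k-2\ell}]}{d(x)}\Big|\le CH\ell\sqrt\alpha\Big(1+\frac{N_k(x)}{d(x)}\Big).
\]
The same inequality holds for $\zeta_k(s)$, with $F_k(s)$, $N_k(s)$ and $\nu(s)$. Indeed, by part 3 of Lemma \ref{le:env}, the quantity $\Delta V_k(s)/\alpha$ differs from $\sum_a\pi_k(a|s)\delta_kz_k(s,a)$ by at most
\[
\frac{25\alpha H^2\ell\,(N_k(s)+H\vartheta)}{2\tau}\le CH\sqrt\alpha\,(N_k(s)+\dmin).
\]
Replacing $\pi_k$ by $\pi'$ in that sum costs the same order.

The first $2\ell$ iterations contribute at most $C\alpha H\ell^2$ to each average. By \eqref{eq:conc}, condition \eqref{eq:noise} therefore holds up to time $k+1$ with $\eta=CH\ell^2\sqrt{\alpha\iota}$. By hypothesis, $\eta\le1$.

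\paragraph{Step 4: Boundedness and conclusion.}
As in \eqref{eq:denoise}, the sequence $p_j(x)=Q_j(x)-\av{\xi(x)}_j^{\alpha d(x)}$ is updated by taking a convex combination of $p_j(x)$ and $Y_j(x)$. If $\|p_j\|\le H+(H-1)\eta$, then $\|Q_j\|\le H+H\eta$, and \eqref{eq:Ybound} gives $\|Y_j\|\le H+(H-1)\eta$. So the bound on $p_j$ persists up to time $k+1$. Hence $\|Q_{k+1}\|\le H+H\eta\le2H$.

By induction on $k$, the assumption of Step 3 holds up to time $n$, and so does \eqref{eq:noise}. If $\rho n\ge4$, the theorem follows from Proposition \ref{prop:comp} with $E=2H$. Otherwise it follows from $\|\hat Q_n-Q^*\|\le3H$. \qed

\end{document}
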